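# Connected Active Sets, Graph Minors and the ε-Subdifferential of Convex Suprema

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how many data functions must enter the convex combinations that describe the ε-subdifferential of a convex supremum, when all the ε-active index sets are closed and connected. In an infinite-dimensional locally convex space, the optimal number for a given index continuum is its strict bramble number. For a finite graph, this differs from the treewidth by at most one. If the data are differentiable and the continuum is metrizable and locally connected, the optimal number is half its Hadwiger number, rounded up. In particular, for such families indexed by a square, two functions suffice in every dimension when the data are differentiable, while there is no dimension-free bound otherwise. The data functions need not be lower semi-continuous.

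**Keywords** ε-Subdifferential · Supremum function · Carathéodory number · Two-piece property · Bramble · Graph minor

**Mathematics Subject Classification** 49J52 · 49J35 · 52A35 · 05C83

## 1 Introduction

The ε-subdifferential of the maximum of finitely many convex functions is a union of approximate subdifferentials of their convex combinations ([4]). Correa, Hantoute and López [5] extended this description to the supremum $f:=\sup_{t\in T}f_t$ of an infinite family on a locally convex space $X$. When $T$ is compact and the data are upper semi-continuous in $t$, their formulas are of the type

$$\partial_\varepsilon f(x)=\bigcup_{\lambda\in\Delta(T),\ |\operatorname{supp}\lambda|\le k}\partial_{\varepsilon+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_{\operatorname{dom}f})(x),\tag{1}$$

where $f_\lambda:=\sum_{t\in\operatorname{supp}\lambda}\lambda_tf_t$. Under a closure condition on the data, they obtain $k=n+1$ when $X=\mathbb R^n$ ([5, Theorem 14]). They also obtain $k=1$, in any dimension, for concave-like families ([5, Theorem 7 and Corollary 11]). The model for the latter case is a family that is concave in $t$.

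We ask what survives of this dimension-free formula if one keeps only a topological consequence of concavity, namely that the ε-active sets

$$T_\varepsilon(x):=\{t\in T: f_t(x)\ge f(x)-\varepsilon\}$$

are connected. Families for which these sets are closed and connected will be called *unimodal*. One function is then no longer enough, as the linear functions $\langle t,\cdot\rangle$ indexed by the unit circle show.

Our purpose is to find the best $k$ in (1) for each index space $T$. The answer involves two invariants modelled on graph theory, the strict bramble number $b(T)$ and the Hadwiger number $h(T)$ (Definitions 1 and 2).

- If $T$ is a continuum, (1) holds with $k=b(T)$ for every unimodal family. This is optimal when $\dim X=\infty$ (Theorem 9).
- If $T$ is also metrizable and locally connected, the optimal value for differentiable unimodal families is $\lceil\frac12\min\{\dim X+1,h(T)\}\rceil$ (Theorem 10).

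An infinite value means that no finite $k$ serves for the whole class. For instance, differentiable unimodal families need at most two functions on a square and four on a torus, but admit no dimension-free bound on a cube.

Three lines of earlier work are close to these results. First, minimax theorems give conditions for $k=1$. Those of Sion and König and their successors ([22], [13], [9]) rely on connectedness of finite intersections of level sets, or on related conditions. Single level sets suffice when one of the variables ranges over an interval (see [19]). We assume nothing about intersections, and compute the resulting loss.

Second, connectedness and related properties are known to lower Carathéodory's number ([8], [3]), as do restrictions on the facial structure ([11]). See [6] for convex combinations of points in the skeleton of a polytope. Our bounds $b(T)$ and $\lceil h(T)/2\rceil$ depend on the index space alone.

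Third, for linear data unimodality is Banchoff's two-piece property ([2]). Banchoff [1] bounded the dimension spanned by a polyhedral surface with this property through the Heawood number. The underlying fact is Grünbaum's theorem [10] that the graph of a $d$-polytope contains a subdivision of the complete graph on $d+1$ vertices (see [15]). The convex sets arising here may have no edges at all. Our main step, Theorem 5, constructs the required complete minor from a chain of faces of a general compact convex set.

Section 2 fixes the notation. Section 3 treats maps with the two-piece property, and Section 4 reduces unimodal families to that case. The main results are proved in Section 5, which ends with an application to convex programs with infinitely many constraints.

## 2 Preliminaries

Throughout, $X$ is a real Hausdorff locally convex space, $\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$, and $\theta$ is the zero vector. We write $\mathrm I_C$ for the indicator function of a set $C$, $\operatorname{co}C$ for its convex hull and, in finite dimensions, $\operatorname{ri}C$ for its relative interior. Level sets are written $[\varphi\ge\alpha]$, $[\varphi=\alpha]$, and so on. For $g:X\to\mathbb R_\infty$, $x\in\operatorname{dom}g$ and $\varepsilon\in\mathbb R$,

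$$\partial_\varepsilon g(x):=\{x^*\in X^*: g(z)\ge g(x)+\langle x^*,z-x\rangle-\varepsilon\ \text{ for all }z\in X\}.$$

This set is empty if $\varepsilon<0$. We denote by $\Delta_p$ the canonical simplex of $\mathbb R^p$ and by $\Delta(T)$ the set of finitely supported probability vectors on $T$. Those with at most $k$ nonzero entries form the set $\Delta(T,k)$. Repetitions are allowed in a "convex combination of $k$ points".

A *continuum* is a nonempty compact connected Hausdorff space. A *Peano continuum* is a metrizable locally connected continuum. We use four standard facts ([7, Section 6.1] and [18]).

- **(T1)** The intersection of a decreasing sequence of continua is a continuum.
- **(T2)** A compact Hausdorff space that maps continuously onto a continuum, with connected fibers, is a continuum.
- **(T3)** Each component of a nonempty proper closed subset of a continuum meets the boundary of that subset.
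- **(T4)** In a Peano continuum, the components of open sets are open and arcwise connected.

From now on, $T$ is a continuum. A set *pierces* a family of sets if it meets each member.

**Definition 1** The *strict bramble number* $b(T)$ is the least $k$ such that every family of pairwise intersecting subcontinua of $T$ can be pierced by at most $k$ points. If there is no such $k$, then $b(T):=\infty$.

This is the topological analogue of a graph parameter studied in [14] and [16]. It suffices to consider finite families, because the $k$-tuples having an entry in a given subcontinuum form a closed subset of the compact space $T^k$.

**Definition 2** A *complete minor of order $p$* in $T$ consists of pairwise disjoint subcontinua $W_1,\dots,W_p$ and pairwise disjoint arcs $Q_{il}$, $i<l$, such that $Q_{il}$ has one endpoint in $W_i$, the other in $W_l$, and no further point in $W_1\cup\dots\cup W_p$. The *Hadwiger number* $h(T)$ is the supremum of these orders.

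In a Peano continuum the $W_i$ can be taken to be finite trees. Indeed, by (T4), the endpoints lying in $W_i$ can be joined by a finite tree in a small neighborhood of $W_i$, after which one shortens the arcs. Hence $h(T)\ge p$ exactly when $T$ contains a finite graph that has the complete graph $\mathbb K_p$ as a minor in the usual sense. For a finite simple graph, $h(T)$ is therefore the usual Hadwiger number. For a surface, it is the largest $p$ such that $\mathbb K_p$ embeds in $T$.

## 3 Maps with the Two-Piece Property

In this section, $A$ is a continuum and $a:A\to\mathbb R^N$ is a continuous map with the *two-piece property*. By this we mean that $a^{-1}([\varphi\ge0])$ is connected or empty for every affine function $\varphi$. We set

$$K:=\operatorname{co}a(A),$$

which is a compact convex set. A *cap* of a face $F$ of $K$ is a nonempty set of the form $F\cap[\varphi\ge0]$, with $\varphi$ affine. In particular, $F$ is a cap of itself.

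The first lemma is familiar in the theory of tight maps (see [15]).

**Lemma 1** *If $C$ is a cap of a face $F$ of $K$, then $a^{-1}(C)$ is a continuum. Moreover, $F=\operatorname{co}(F\cap a(A))$.*

**Proof** The extreme points of $F$ are extreme in $K$, so they belong to $a(A)$. This gives the last statement. It also shows that $a^{-1}(C)\ne\emptyset$, since every cap of $F$ contains an extreme point of $F$.

Connectedness holds for the caps of $K$ by assumption. Suppose that it holds for the caps of a face $F'$, and let $F=F'\cap[\chi=0]$, where $\chi$ is affine and nonnegative on $F'$. Then $F\cap[\varphi\ge0]$ is the intersection of the decreasing caps $F'\cap[\varphi-m\chi\ge0]$, $m\ge1$, and (T1) applies. Every face is reached from $K$ in finitely many such steps. □

The next proof is the classical connectedness argument of minimax theory (e.g., [12]).

**Lemma 2** *If $\theta\in K$, then the sets $A_u:=\{s\in A:\langle u,a(s)\rangle\ge0\}$, $u\in\mathbb R^N$, are pairwise intersecting continua.*

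**Proof** They are nonempty because $\theta\in K$. Suppose that $A_u\cap A_w=\emptyset$. For $\tau\in[0,1]$, the continuum $A_{(1-\tau)u+\tau w}$ lies in $A_u\cup A_w$, so it meets exactly one of these two sets. By compactness, the values of $\tau$ for which it meets $A_u$ form a closed set, and the same holds for $A_w$. Thus $[0,1]$ is split into two nonempty closed sets, which is impossible. □

Chains of faces were used to bound Carathéodory numbers in [11]; see also [17]. Under the two-piece property, the dimension can be made to drop by at least two at each step.

**Lemma 3** *Let $k\ge1$, and suppose that some point of $K$ is not a convex combination of $k$ points of $a(A)$. Then $K$ has faces*

$$F_0\subset F_1\subset\dots\subset F_k,\qquad \dim F_0=0,\qquad \dim F_r\ge\dim F_{r-1}+2\quad(1\le r\le k).\tag{2}$$

*In particular, $N\ge2k$.*

**Proof** Let $y\in K\setminus a(A)$, and let $F$ be the face with $y\in\operatorname{ri}F$. We claim that $y\in[a(s),y']$ for some $s\in A$ and some $y'$ lying in a face of $F$ of dimension at most $\dim F-2$.

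By Lemma 1, the faces of dimension $0$ or $1$ are contained in $a(A)$, so $\dim F\ge2$. For $s$ in the continuum $a^{-1}(F)$, let $\omega(s)$ be the point where the ray from $a(s)$ through $y$ leaves $F$. The map $\omega$ is continuous.

If the claim fails, each $\omega(s)$ lies in the relative interior of a face of $F$ of codimension one. These relative interiors are pairwise disjoint and open in the relative boundary of $F$. Hence all the points $\omega(s)$ lie in one such face, say $F\cap[\chi=0]$, with $\chi$ affine and $\chi(y)>0$. Since $y$ lies strictly between $a(s)$ and $\omega(s)$, we get $\chi(a(s))>\chi(y)$ for all $s\in a^{-1}(F)$. This contradicts $y\in\operatorname{co}(F\cap a(A))$, and the claim follows.

Now let $y_k$ be the point in the statement. If $r\ge1$ and $y_r$ is not a convex combination of $r$ points of $a(A)$, apply the claim to $y_r$ and put $y_{r-1}:=y'$. Then $y_{r-1}$ is not a convex combination of $r-1$ such points. Let $F_r$ be the face with $y_r\in\operatorname{ri}F_r$, and replace $F_0$ by one of its extreme points. □

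The extreme points used below need not be exposed. The following standard fact provides a substitute for exposing functionals.

**Lemma 4** *Let $e$ be an extreme point of $K$ and $O$ an open neighborhood of $e$. There is an affine function $\psi$ such that*

$$\psi(e)=0,\qquad\psi<1\ \text{ on }K,\qquad\psi<-1\ \text{ on }K\setminus O.$$

**Proof** Since $e$ is extreme, $(e,1)$ is not in the convex hull of the compact set $(K\times\{0\})\cup((K\setminus O)\times\{2\})$. A strictly separating hyperplane separates $(e,1)$ from $(e,0)$, so it is the graph of an affine function $\ell$. We have $\ell(e)<1$, $\ell>0$ on $K$, and $\ell>2$ on $K\setminus O$. Take $\psi:=\ell(e)-\ell$. □

**Theorem 5** *Suppose that $A$ is a subcontinuum of a Peano continuum $T$. If $K$ has a chain of faces as in (2), then $h(T)\ge2k+1$. Consequently, every point of $K$ is a convex combination of*

$$\left\lceil\tfrac12\min\{N+1,h(T)\}\right\rceil$$

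*points of $a(A)$.*

**Proof** The second statement follows from the first and Lemma 3. To prove the first, we construct a complete minor indexed by $\{-k,\dots,k\}$.

*Step 1: Choice of $2k+1$ extreme points.* Write $F_0=\{e_0\}$. Fix $1\le r\le k$ and $z\in\operatorname{ri}F_r$. By (2), some affine function $\varphi_r$ vanishes on $F_{r-1}\cup\{z\}$ without vanishing identically on $F_r$. It therefore takes both signs on $F_r$. Put $\varphi_{-r}:=-\varphi_r$, and choose extreme points $e_r,e_{-r}$ of $F_r$ such that

$$\varphi_l(e_l)>0,\qquad l=\pm r.$$

These two points lie outside the face $F_{r-1}$, and so does the whole segment joining them. By separation, some cap $G_r$ of $F_r$ contains $e_r$ and $e_{-r}$ and misses $F_{r-1}$.

The points $e_i$ are distinct, the sets $G_r$ are pairwise disjoint, and $e_i\notin G_r$ when $|i|\ne r$. We fix pairwise disjoint open balls $U_i$ centered at the $e_i$ such that

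$$U_i\cap G_r=\emptyset\qquad\text{whenever }|i|\ne r.\tag{3}$$

*Step 2: Disjoint continua and connections between them.* We shall choose numbers $\eta_r$ with $0<\eta_r<\min\{\varphi_r(e_r),\varphi_{-r}(e_{-r})\}$ and set

$$C_0:=\{e_0\},\qquad C_l:=F_r\cap[\varphi_l\ge\eta_r]\quad(l=\pm r),\qquad H_i:=a^{-1}(C_i).$$

For any such choice we have $e_i\in C_i$, $C_{\pm r}\subset F_r\setminus F_{r-1}$ and $C_r\cap C_{-r}=\emptyset$. By Lemma 1, the $H_i$ are pairwise disjoint continua. The continuum $E_r:=a^{-1}(G_r)$ meets $H_r$ and $H_{-r}$, and no other $H_m$.

Suppose that $\eta_1,\dots,\eta_{r-1}$ have been chosen. For each $i$ with $|i|<r$, take an open neighborhood $O_i\subset U_i$ of $e_i$ that misses every $C_m$ with $|m|<r$ and $m\ne i$. Let $\psi_i$ be given by Lemma 4 for $e_i$ and $O_i$. Both $O_i$ and $\psi_i$ are chosen anew for each $r$. Now take $\eta_r$ in the above range and so small that

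$$\varphi_l(e_l)+\eta_r\psi_i(e_l)\ge0\qquad\text{for }l=\pm r,\ |i|<r.$$

For such $i$ and $l$, Lemma 1 shows that

$$Y:=a^{-1}\big(F_r\cap[\varphi_l+\eta_r\psi_i\ge0]\big)$$

is a continuum. It contains the nonempty sets $a^{-1}(e_i)$ and $a^{-1}(e_l)$. Its closed subset $Y\cap[\varphi_l\circ a\le\eta_r]$ contains the first of them and misses the second. Let $E_{il}$ be a component of this subset that meets $a^{-1}(e_i)$. By (T3), $E_{il}$ contains a point where $\varphi_l\circ a=\eta_r$. Thus it meets both $H_i$ and $H_l$.

Every $y\in a(E_{il})$ satisfies

$$\psi_i(y)\ge-\varphi_l(y)/\eta_r\ge-1\qquad\text{and}\qquad\varphi_l(y)\ge-\eta_r\psi_i(y)>-\eta_r.$$

The first relation gives $y\in O_i$, and the second gives $y\notin C_{-l}$. Since $y\in F_r$, it also lies outside every $C_m$ with $|m|>r$, whatever the later choices are. Therefore $E_{il}$ meets no $H_m$ other than $H_i$ and $H_l$, and $a(E_{il})\subset U_i$.

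After $k$ stages, each pair of the sets $H_i$ is joined by one of the continua $E_{il}$ (where $|i|<|l|$) or $E_r$. By Step 1 and (3),

$$E_{il}\cap E_{i'l'}=\emptyset\ \ (i\ne i'),\qquad E_{il}\cap E_r=\emptyset\ \ (|i|\ne r),\qquad E_r\cap E_{r'}=\emptyset\ \ (r\ne r').\tag{4}$$

*Step 3: Construction of the minor.* There are finitely many sets $E_{il}$, $E_r$ and $H_m$, all compact. Hence every disjointness relation among them persists for small open neighborhoods in $T$. By (T4), we can replace $E_{il}$ and $E_r$ by arcs $P_{il}$ and $P_r$ in $T$ that join the same pairs of sets, miss the other $H_m$, and still satisfy (4). After shortening, each arc meets $\bigcup_mH_m$ only at its endpoints.

The endpoint of $P_{il}$ in $H_l$ lies on no other arc. Indeed, by (4), the only other arcs that can meet $P_{il}$ are the $P_{il'}$ with $l'\ne l$ and, if $i\ne0$, the arc $P_{|i|}$. All of these miss $H_l$. So we can split $P_{il}$ at an interior point into an initial arc $P'_{il}$ and a terminal arc $Q_{il}$, where $Q_{il}$ ends in $H_l$ and meets none of the other arcs $P_{i'l'}$, $P_r$. Put

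$$W_i:=H_i\cup\bigcup_{|l|>|i|}P'_{il}.$$

By (4), the $W_i$ are pairwise disjoint continua, and $Q_{il}$ meets their union only at its endpoints, which lie in $W_i$ and $W_l$.

The arc $P_r$ meets $W_r$ and $W_{-r}$, and no other $W_m$. It therefore contains an arc $Q_{-r,r}$ that joins these two sets and meets them only at its endpoints. All the arcs $Q$ are pairwise disjoint, so we have a complete minor of order $2k+1$. □

## 4 Unimodal Setting

Let $\mathcal F=\{f_t:X\to\mathbb R_\infty,\ t\in T\}$ be a family of convex functions, with $f:=\sup_{t\in T}f_t$ and $D:=\operatorname{dom}f\ne\emptyset$.

**Definition 3** The family $\mathcal F$ is *unimodal* if $T_\varepsilon(x)$ is a continuum for all $x\in D$ and $\varepsilon\ge0$. It is *smooth* if $s\mapsto f_t((1-s)x+sz)$ is differentiable on $]0,1[$ for all $x,z\in D$ and $t\in T$.

Unimodality includes the upper semi-continuity (usc) of $t\mapsto f_t(x)$ for $x\in D$. Gâteaux differentiable data are smooth. The following families are unimodal:

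(i) those for which $T$ is compact and convex, and each $t\mapsto f_t(x)$, $x\in D$, is usc and quasi-concave;

(ii) those for which each $t\mapsto f_t(x)$, $x\in D$, is usc and has only one local maximizer, since a splitting of $T_\varepsilon(x)$ into two closed parts would give a local maximizer in each;

(iii) $\{\langle a(t),\cdot\rangle,\ t\in T\}$, where $a$ has the two-piece property.

We denote by $\kappa(\mathcal F)$ the least $k\ge1$ such that (1) holds for all $x\in D$ and $\varepsilon\ge0$. If there is no such $k$, then $\kappa(\mathcal F):=\infty$.

**Lemma 6** *We have $\kappa(\mathcal F)\le k$ if and only if, for every continuous affine minorant $\ell$ of $f$, there is $\lambda\in\Delta(T,k)$ with $\ell\le f_\lambda$ on $D$.*

**Proof** Given $x\in D$, $\varepsilon\ge0$ and $x^*\in X^*$, put $\ell:=f(x)-\varepsilon+\langle x^*,\cdot-x\rangle$. Every continuous affine minorant of $f$ has this form. The functional $x^*$ belongs to $\partial_\varepsilon f(x)$ exactly when $\ell\le f$. It belongs to the set indexed by $\lambda$ in (1) exactly when $\ell\le f_\lambda$ on $D$. Since $f_\lambda\le f$, the conclusion follows. □

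We next show that any failure of (1) produces a finite-dimensional map with the two-piece property. The argument takes place in the relative interior of a polytope, which is why no lower semi-continuity is needed.

**Proposition 7** *Let $\mathcal F$ be unimodal, with $\kappa(\mathcal F)>k\ge1$. Then there are an integer $N\le\dim X$ and a continuum $\Gamma\subset T\times\mathbb R^N$ with the following properties.*

*(a) Each section $\Gamma_t:=\{y:(t,y)\in\Gamma\}$ is convex. It has at most one point if $\mathcal F$ is smooth.*

*(b) The projection $a:\Gamma\to\mathbb R^N$ has the two-piece property.*

*(c) The point $\theta$ belongs to $\operatorname{co}a(\Gamma)$, but is not a convex combination of $k$ points of $a(\Gamma)$.*

**Proof** *Step 1: Localization.* Subtracting the same continuous affine function from all the $f_t$ does not affect the assumptions. By Lemma 6, we may thus suppose that $f\ge0$, while each $f_\lambda$, $\lambda\in\Delta(T,k)$, is negative somewhere in $D$.

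For fixed $z\in D$, the function $(\mu,t_1,\dots,t_k)\mapsto\sum_i\mu_if_{t_i}(z)$ is usc on the compact space $\Delta_k\times T^k$. Hence there are a finite set $Z\subset D$ and $\delta>0$ such that $\min_Zf_\lambda<-2\delta$ for all $\lambda\in\Delta(T,k)$.

Let $\Omega:=\operatorname{ri}(\operatorname{co}Z)\subset D$ and $N:=\dim\Omega$. We have $N\ge1$, because $f\ge0$ and the supremum defining $f$ is attained at each point of $D$. Fix $z_0\in\Omega$. By convexity and the bound $f_\lambda(z_0)\le f(z_0)$, for small $s>0$ the finite set $Z':=(1-s)Z+sz_0\subset\Omega$ satisfies $\min_{Z'}f_\lambda<-\delta$ for all $\lambda\in\Delta(T,k)$.

Within its affine hull, $\Omega$ is given by finitely many affine inequalities $\chi_j>0$. Put $q:=\gamma\sum_j1/\chi_j$, with $\gamma>0$ so small that $q<\delta$ on $Z'$. On $\Omega$, define

$$g_t:=f_t+q,\qquad g:=f+q.$$

These functions are finite and convex, hence continuous. Since $g\ge q$, the function $g$ tends to $+\infty$ at the relative boundary of $\Omega$ and attains its minimum. We identify the affine hull of $\Omega$ with $\mathbb R^N$ so that $\theta$ is a minimizer. Then

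$$\min_{Z'}g_\lambda<0\le g(\theta)\qquad\text{for all }\lambda\in\Delta(T,k).\tag{5}$$

*Step 2: Definition of $\Gamma$.* Set

$$\Gamma:=\{(t,y)\in T\times\mathbb R^N: g_t(z)\ge g(\theta)+\langle y,z\rangle\ \text{ for all }z\in\Omega\}.$$

This set is closed by upper semi-continuity. It lies in $T\times\partial g(\theta)$, so it is compact. We have $\Gamma_t=\partial g_t(\theta)$ if $g_t(\theta)=g(\theta)$, and $\Gamma_t=\emptyset$ otherwise. This proves (a).

*Step 3: Connectedness.* Fix $u\in\mathbb R^N$ and $c\in\mathbb R$, and let $\Gamma':=\{(t,y)\in\Gamma:\langle u,y\rangle\ge c\}$. For $s>0$ with $su\in\Omega$, put

$$M_s:=\{t\in T:g_t(su)\ge g(\theta)+sc\}.$$

Each $M_s$ is either empty or an ε-active set of $\mathcal F$ at the point $su$, hence a continuum. The quotient

$$\frac{g_t(su)-g(\theta)}s=\frac{g_t(su)-g_t(\theta)}s-\frac{g(\theta)-g_t(\theta)}s$$

is nondecreasing in $s$. Therefore $M_s$ decreases as $s\downarrow0$, and

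$$\bigcap_sM_s=\{t\in T:g_t(\theta)=g(\theta),\ g_t'(\theta;u)\ge c\}.$$

The right-hand side is the projection of $\Gamma'$ on $T$. By (T1), it is empty or a continuum. The sections of $\Gamma'$ are convex, so (T2) shows that $\Gamma'$ is empty or a continuum.

If $c=0$, every $M_s$ is nonempty because $g(su)\ge g(\theta)$. Hence $\Gamma'\neq\emptyset$ in this case. Taking $u=\theta$, we see that $\Gamma$ is a continuum, which completes the proof of (b). Letting $u$ vary, we get $\theta\in\operatorname{co}a(\Gamma)$ by separation.

Finally, suppose that $\theta=\sum_{i=1}^k\mu_iy_i$ with $\mu\in\Delta_k$ and $(t_i,y_i)\in\Gamma$. Then $\sum_i\mu_ig_{t_i}\ge g(\theta)$ on $\Omega$, contrary to (5). This proves (c). □

The lower bounds come from a single test. Given an integer $1\le p\le\dim X+1$, we fix points $z_1,\dots,z_p\in X$ and continuous affine functions $\xi_1,\dots,\xi_p$ such that

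$$\xi_1+\dots+\xi_p=1,\qquad\xi_i(z_i)=1,\qquad\xi_i(z_l)=0\quad(l\ne i).\tag{6}$$

They exist by the Hahn–Banach theorem.

**Lemma 8** *If $f=\max_i\xi_i^2$ and $\kappa(\mathcal F)\le k$, then the sets $\{t\in T:f_t(z_i)>0\}$, $1\le i\le p$, can be pierced by at most $k$ points.*

**Proof** By (6), $f\ge p^{-2}$. Lemma 6 gives $\lambda\in\Delta(T,k)$ with $f_\lambda\ge p^{-2}$. Evaluating at the points $z_i$ shows that $\operatorname{supp}\lambda$ pierces these sets. □

## 5 Epsilon-Subdifferential of Unimodal Suprema

We first consider general convex data.

**Theorem 9** *Let $T$ be a continuum. Every unimodal family $\mathcal F$ of convex functions on $X$ indexed by $T$ satisfies*

$$\kappa(\mathcal F)\le\min\left\{b(T),\ \left\lceil\tfrac12(\dim X+1)\right\rceil\right\}.\tag{7}$$

*If $\dim X=\infty$, the supremum of $\kappa(\mathcal F)$ over these families equals $b(T)$. This remains true if only finite continuous convex functions are allowed.*

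**Proof** Suppose that $\kappa(\mathcal F)>k\ge1$, and take $\Gamma$ and $a$ from Proposition 7. Lemma 3 gives $\dim X\ge N\ge2k$. To prove (7), it remains to show that $b(T)>k$.

By Lemma 2, applied to $a:\Gamma\to\mathbb R^N$ and followed by projection on $T$, the sets

$$B_u:=\{t\in T:\langle u,y\rangle\ge0\text{ for some }y\in\Gamma_t\},\qquad u\in\mathbb R^N,$$

are pairwise intersecting continua. Suppose that a set $S$ with $|S|\le k$ pierces them. By separation, $\theta$ lies in the convex hull of the compact set $\bigcup_{t\in S}\Gamma_t$. Each $\Gamma_t$ is convex, so $\theta$ is a convex combination of $k$ points of $a(\Gamma)$. This contradicts Proposition 7(c), and (7) follows.

Now let $\dim X=\infty$ and $1\le k<b(T)$. Choose pairwise intersecting subcontinua $B_1,\dots,B_p$ that cannot be pierced by $k$ points. With the functions in (6), define

$$f_t(x):=\max\big(\{0\}\cup\{\xi_i^2(x):t\in B_i\}\big).\tag{8}$$

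Then $f=\max_i\xi_i^2$. The set $\{t:f_t(x)\ge\alpha\}$ equals $T$ if $\alpha\le0$. If $0<\alpha\le f(x)$, it is a nonempty union of some of the $B_i$, hence a continuum. So the family is unimodal. Since $\{t:f_t(z_i)>0\}=B_i$, Lemma 8 yields $\kappa(\mathcal F)>k$. □

The main theorem treats smooth data, and is exact in every dimension.

**Theorem 10** *Let $T$ be a Peano continuum. The supremum of $\kappa(\mathcal F)$ over all smooth unimodal families of convex functions on $X$ indexed by $T$ equals*

$$\left\lceil\tfrac12\min\{\dim X+1,\ h(T)\}\right\rceil.\tag{9}$$

*This remains true if only continuous convex polynomials of degree at most two are allowed.*

**Proof** Suppose that the number in (9) is finite, call it $k$, and assume that $\kappa(\mathcal F)>k$. The sections of the set $\Gamma$ in Proposition 7 have at most one point. Hence the projection on $T$ identifies $\Gamma$ with a subcontinuum of $T$. As $N\le\dim X$, Theorem 5 shows that $\theta$ is a convex combination of $k$ points of $a(\Gamma)$. This contradicts Proposition 7(c).

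Conversely, let $p\le\min\{\dim X+1,h(T)\}$ be a positive integer, and take a complete minor $(W_i,Q_{il})$ of order $p$. Let $v_1,\dots,v_p$ be the vertices of $\Delta_p$. Define $w:T\to\mathbb R^p_+$ as follows. It equals $v_i$ on $W_i$, it maps $Q_{il}$ homeomorphically onto $[v_i,v_l]$ with matching endpoints, and it vanishes elsewhere. Put

$$f_t:=\sum_{i=1}^pw_i(t)\,\xi_i^2,$$

so that $f=\max_i\xi_i^2$.

The set $\{t:f_t(x)\ge\alpha\}$ equals $T$ if $\alpha\le0$. If $0<\alpha\le f(x)$, let $I:=\{i:\xi_i^2(x)\ge\alpha\}\ne\emptyset$. The set then consists of the $W_i$ with $i\in I$, all the arcs joining two of them, and a closed connected initial piece of each other arc leaving one of them. It is a continuum, so the family is unimodal.

Finally, $f_t(z_i)=w_i(t)$, and $w(t)$ has at most two nonzero coordinates. Lemma 8 gives $\kappa(\mathcal F)\ge p/2$. □

For finite graphs, $b(T)$ is almost the treewidth. A *bramble* in a graph is a family of connected subgraphs, any two of which share a vertex or are joined by an edge. Its *order* is the least number of vertices that pierce it. Seymour and Thomas [21] proved that the largest order of a bramble equals the treewidth plus one.

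**Proposition 11** *If $T$ is the geometric realization of a finite connected simple graph of treewidth $w\ge1$, then $w\le b(T)\le w+1$.*

**Proof** Finitely many pairwise intersecting subcontinua of $T$ form a bramble in a suitable subdivision of the graph. Subdivision does not change the treewidth, so $b(T)\le w+1$.

For the lower bound, we may assume that $k:=w-1\ge1$. Fix a bramble $\mathcal B$ of order $w+1$. A *rounding* of a tuple $S\in T^k$ is obtained by replacing each entry interior to an edge by one of the ends of that edge. A subgraph that misses a rounding of $S$ also misses $S$.

Every rounding is missed by some member of $\mathcal B$. Two members that miss the same rounding lie in one component of $T\setminus S$. Two roundings that differ in one entry involve at most $w$ vertices, so some member misses both. Hence all the members of $\mathcal B$ that miss some rounding of $S$ lie in a single component $\beta(S)$ of $T\setminus S$.

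If $t\in\beta(S)$, then $t\in\beta(S')$ for all $S'$ near $S$. To see this, join $t$ by a path in $\beta(S)$ to a member of $\mathcal B$ that misses a rounding of $S$. For $S'$ near $S$, the path misses $S'$, and that rounding is also a rounding of $S'$.

Next, $\beta(S)\cap\beta(S')\ne\emptyset$ for all $S,S'\in T^k$. Orient the edges, round both tuples toward the heads, and choose $B,B'\in\mathcal B$ missing the respective roundings. If $B$ and $B'$ meet, we are done. Otherwise they are joined by an edge whose head lies in $B$, say. Then $S$ has no entry interior to this edge, so the open edge lies in $\beta(S)$. The open set $\beta(S')$ contains the tail, and therefore meets the open edge.

By the last two paragraphs and the compactness of $T^k\times T^k$, some finite set $R$ meets every $\beta(S)\cap\beta(S')$. For each $S$, choose a continuum $B_S\subset\beta(S)$ containing $R\cap\beta(S)$. These continua intersect pairwise, and $S$ misses $B_S$. Thus $b(T)>k$. □

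**Example 1** Let $T=[0,1]^2$. Since $\mathbb K_4$ is planar and $\mathbb K_5$ is not, $h(T)=4$. So every smooth unimodal family indexed by the square satisfies (1) with $k=2$, whatever $X$ is.

On the other hand, for every $p$ the square contains $p$ pairwise crossing segments, no three of which have a common point. Piercing them takes at least $p/2$ points, so $b(T)=\infty$. On $X=\mathbb R^n$, the family (8) built on $n+1$ such segments has $\kappa(\mathcal F)=\lceil(n+1)/2\rceil$, by Lemma 8 and (7). Each of its members is the maximum of at most two convex quadratic functions.

**Example 2** By the map color theorem ([20]), a closed connected surface of Euler characteristic $\chi$ has $h(T)=\lfloor(7+\sqrt{49-24\chi})/2\rfloor$. The one exception is the Klein bottle, for which $h(T)=6$. Every finite graph embeds in the cube, and the $m\times m$ grid has treewidth $m$. Finitely many pairwise intersecting arcs of a circle are pierced by the endpoints of an inclusion-minimal one. When $\dim X=\infty$, the optimal values of $k$ in (1) are therefore as follows.

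| Index space $T$ | Smooth unimodal families | All unimodal families |
|---|---|---|
| Interval | 1 | 1 |
| Circle | 2 | 2 |
| $m\times m$ grid, $m\ge3$ | 2 | $m$ or $m+1$ |
| Square, 2-sphere | 2 | unbounded |
| Projective plane, Klein bottle | 3 | unbounded |
| Torus | 4 | unbounded |
| Cube $[0,1]^3$ | unbounded | unbounded |

Our last result concerns the convex program

$$(P)\qquad\inf\{g(x): f_t(x)\le0\ \text{ for all }t\in T\},$$

where $g:X\to\mathbb R_\infty$ is convex and need not be smooth. The number of constraints that determine its value can be bounded without reference to the number of variables.

**Corollary 12** *Let $\mathcal F$ be unimodal with $D=X$, and suppose that $f(x_0)<0$ for some $x_0\in\operatorname{dom}g$. Let $k$ be an integer. Assume either that $k\ge b(T)$, or that $\mathcal F$ is smooth, $T$ is a Peano continuum and $2k\ge h(T)$. Then there is $S\subset T$ with $|S|\le k$ such that the value of $(P)$ equals*

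$$\inf\{g(x): f_t(x)\le0\ \text{ for all }t\in S\}.$$

**Proof** Let $v$ be the value of $(P)$ and $C:=[g<v]$. If $C=\emptyset$, any $S$ will do. Otherwise, $f>0$ on the convex set $C$. The family $\{f_t+\mathrm I_C,\ t\in T\}$ is unimodal, and it is smooth if $\mathcal F$ is. By Lemma 6 and Theorem 9 or 10, there is $\lambda\in\Delta(T,k)$ with $f_\lambda\ge0$ on $C$.

Put $S:=\operatorname{supp}\lambda$, and suppose that some $z\in C$ satisfies the constraints indexed by $S$. For small $s>0$, the point $(1-s)z+sx_0$ belongs to $C$, and $f_\lambda$ is negative there. This contradiction shows that the reduced problem has value at least $v$. The opposite inequality is immediate. □
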